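\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\mS}{\mathcal S}
\newcommand{\mA}{\mathcal A}
\newcommand{\mM}{\mathcal M}
\newcommand{\mL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ba}{\bar\alpha}
\newcommand{\be}{\bar\varepsilon}
\newcommand{\bB}{\bar B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\logit}{logit}

\title{Sharp Rates of Single-Loop Fictitious Play\\ for General Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

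\begin{abstract}
We study the single-loop fictitious play algorithm of Xie, Yang, Wang and Minca for stationary entropy-regularized mean-field games. They proved that the average of $T$ iterates is within $\widetilde O(T^{-1/5}+\sqrt\varepsilon)$ of the Nash equilibrium, where $\varepsilon$ is the policy evaluation error. Under the same assumptions, and with different step sizes, we prove that the last iterate is within $O(T^{-1}+\varepsilon)$. Matching lower bounds show that both terms are optimal for this algorithm over a broad class of step sizes. More generally, if the concentrability ratio has a bounded $q$-th moment, the worst-case rate is $\Theta(T^{-(q-1)})$. If the initial distribution covers the equilibrium, the rate is geometric. None of our upper bounds needs a contraction. It suffices that the exact best-response flow is exponentially stable, and this condition is also necessary for geometric convergence that is uniform in the step size.
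\end{abstract}

\section{Introduction}

Reinforcement learning with many interacting agents is difficult because the joint state space grows exponentially with their number. A mean-field game (MFG) \citep{huang2006,lasry2007} avoids this growth by letting one representative agent interact with the state distribution of the population, called the mean-field state. A stationary Nash equilibrium (NE) consists of a policy that is optimal against a mean-field state, and a mean-field state that is preserved by that policy.

The usual way to learn an NE is to freeze the population, solve the resulting Markov decision process (MDP), move the population, and repeat \citep{guo2019}. \citet{xie2020} removed the inner loop. Their fictitious play algorithm takes one proximal policy step and one averaging step of the population per iteration. Under contraction, Lipschitz and concentrability assumptions, they bounded the error of the averaged iterates by a multiple of
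\begin{equation}\label{eq:old}
\lambda^{-1/2}\big(\sqrt{\log T}\;T^{-1/5}+\sqrt\varepsilon\big),
\end{equation}
where $\lambda$ is the regularization level and $\varepsilon$ is the policy evaluation error. They asked whether this rate can be improved, possibly with time-varying step sizes. Their contraction assumption is also restrictive, as it typically requires a large $\lambda$ \citep{cui2021}. This leads to the question we study:
\begin{center}
How fast does single-loop fictitious play converge, and in which games?
\end{center}

The answer comes from a feedback between the two updates. A mean-field state at distance $x$ from the NE moves by about $\beta x$ per iteration, where $\beta$ is its step size. With a constant policy step size, the policy then lags behind the current best response by about $\beta x$ in Kullback--Leibler (KL) divergence. If the concentrability ratio has a bounded $q$-th moment, this lag perturbs the population by at most about $(\beta x)^{1-1/q}$. Progress therefore continues until $x\approx\beta^{q-1}$, and $\beta\approx 1/T$ gives the rate $T^{-(q-1)}$. We prove that this calculation is exact in the worst case.

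\paragraph{Our Contributions.}
First, we prove the last-iterate bound $O(T^{-(q-1)}+(\varepsilon/\lambda)^{\min\{1,2-2/q\}})$ for every $q>1$ (Theorem~\ref{thm:main}). The assumptions of Xie et al.\ are a special case with $q=2$, so \eqref{eq:old} improves to $O(T^{-1}+\varepsilon/\lambda)$. Under a stronger coverage condition the rate is geometric (Theorem~\ref{thm:geo}).
Second, we replace contraction by exponential stability of the best-response flow. This condition can hold for arbitrarily small $\lambda$, and it characterizes uniform geometric convergence (Corollary~\ref{cor:iff}).
Third, we show that the exponents of $T$ and $\varepsilon$ are optimal for every $q$, already in contractive games with at most four states (Theorem~\ref{thm:lower}).

\paragraph{Related Works.}
The closest improvement of \eqref{eq:old} is due to \citet{zhang2023}. For contractive finite-horizon graphon games with Lipschitz rewards and transitions, they obtain the rate $\widetilde O(T^{-1/3})$ for averaged iterates, still with a square root on the evaluation error. The use of a constant policy step size in this algorithm is their idea. \citet{yardim2023} prove geometric convergence of policy mirror ascent on finite state spaces. They need regularization large enough to make the update contractive, and they compute the stationary population of every policy iterate. \citet{ocello2025} relax contraction to a one-sided inequality, for a double-loop method on finite state spaces.

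\citet{zhang2025} and \citet{zeng2025} analyze sample-based single-loop methods, under small Lipschitz constants and a herding condition respectively. Their rates count samples. Ours count iterations in the oracle model of Xie et al., so the two are not comparable. For finite-horizon strongly monotone games, \citet{guillou2026} show that Mirror-Prox converges at rate $1/T$, and geometrically under a support condition. Their slow rate comes from equilibria on the boundary, whereas ours occurs with all action probabilities in $[1/4,3/4]$.

Several of our tools are known. The best-response flow is a regularized form of the myopic adjustment process of \citet{neumann2020}, and comparing a slow iterate with such a flow is the two-time-scale method of \citet{borkar1997}. Geometric convergence of regularized policy optimization in a fixed MDP is due to \citet{cen2022} and \citet{lan2023}. Like Lan and Xie et al., we use the performance difference identity as a substitute for strong monotonicity. The $\sqrt\gamma$-contraction in the visitation-weighted $L^2$ norm appears in \citet{hallak2016} and \citet{laan2025}. Our Lyapunov function is a classical converse construction \citep{yoshizawa1966}, and our hard games are built along the trajectory in the manner of \citet{nemirovski1983}.

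\paragraph{Notations.}
We write $\Delta(\mathcal D)$ for the probability distributions on $\mathcal D$. The norm $\|\cdot\|_1$ is the $\ell_1$ norm of a vector or the total variation norm of a signed measure. We set $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$. For policies, expressions such as $\|\pi-\pi'\|_1$, $\KL(\pi\|\pi')$ and $\ip{\pi}{Q}$ are taken over actions and are functions of the state. The same applies to $\|Q\|_\infty$.

\section{Background and Preliminaries}

We recall the model of \citet{xie2020}. All functions of the state are assumed measurable.

\subsection{Mean-Field Games and Mean Embedding}

The state space $\mS\subseteq\mathbb R^d$ is compact, the action space $\mA$ is finite, and $\gamma\in(0,1)$ is the discount factor. Let $k$ be a universal (in particular, continuous) kernel on $\mS$ with $k(s,s)\le1$, and let $\|\cdot\|$ be the norm of its reproducing kernel Hilbert space. A mean-field state $\mL\in\Delta(\mS)$ is represented by its embedding $\mu=\E_{s\sim\mL}[k(s,\cdot)]$, which determines $\mL$. The set $\mM$ of all embeddings is a closed convex subset of the unit ball. Each $\mu\in\mM$ defines a process $\mathrm{MDP}_\mu$ with rewards $r(s,a,\mu)\in[0,R_{\max}]$ and transitions $\mathrm P(\cdot|s,a,\mu)$.

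If the population $\mL$ has embedding $\mu$ and follows a policy $\pi:\mS\to\Delta(\mA)$, its next distribution is $\int\sum_a\pi(a|s)\mathrm P(\cdot|s,a,\mu)\,\mL(\mathrm ds)$. We denote the embedding of this distribution by $\Gamma_2(\pi,\mu)$.

\subsection{Entropy Regularization}

For $\lambda>0$, the value functions of $\pi$ in $\mathrm{MDP}_\mu$ are
\begin{align*}
V^\pi_\mu(s)&=\E\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t,\mu)-\lambda\log\pi(a_t|s_t)\big)\,\Big|\,s_0=s\Big],\\
Q^\pi_\mu(s,a)&=r(s,a,\mu)+\gamma\,\E\big[V^\pi_\mu(s_1)\mid s_0=s,a_0=a\big].
\end{align*}
There is a unique optimal policy $\pi_\mu$. Its value functions satisfy \citep{geist2019}
\begin{equation}\label{eq:soft}
\lambda\log\pi_\mu=Q^*_\mu-V^*_\mu,\qquad V^\pi_\mu\le V^*_\mu,\qquad
0\le Q^\pi_\mu\le Q^*_\mu\le Q_{\max}:=\frac{R_{\max}+\gamma\lambda\log|\mA|}{1-\gamma}.
\end{equation}
Let $P_\mu$ be the state transition kernel of $\pi_\mu$ in $\mathrm{MDP}_\mu$. Given a fixed initial distribution $\nu_0$, the visitation distribution of the best response is
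\[
\rho_\mu=(1-\gamma)\sum_{i\ge0}\gamma^i\nu_0P_\mu^i .
\]

Let $\Lambda(\mu)=\Gamma_2(\pi_\mu,\mu)$. A regularized NE is a pair $(\pi^*,\mu^*)$ with $\pi^*=\pi_{\mu^*}$ and $\Lambda(\mu^*)=\mu^*$. We fix one, write $\rho^*=\rho_{\mu^*}$, and measure errors by
\[
D(\pi,\pi')=\E_{\rho^*}\|\pi-\pi'\|_1,\qquad \err(\pi,\mu)=D(\pi,\pi^*)+\|\mu-\mu^*\|.
\]

\section{Fictitious Play Algorithm for MFG}

Algorithm~\ref{alg} is the algorithm of \citet{xie2020}. We change only its parameters.

\begin{algorithm}[h]
\caption{Mean-embedded fictitious play \citep{xie2020}}\label{alg}
\begin{algorithmic}[1]
\State Input: $(\pi_0,\mu_0)$, step sizes $\alpha_t,\beta_t$, mixing weight $\eta$.
\For{$t=0,1,\dots,T-1$}
\State Obtain an estimate $\widehat Q_t:\mS\times\mA\to[0,Q_{\max}]$ of $Q^{\pi_t}_{\mu_t}$.
\State Set $\widehat\pi_{t+1}\propto\pi_t^{1-\lambda\alpha_t}\exp(\alpha_t\widehat Q_t)$ and $\pi_{t+1}=(1-\eta)\widehat\pi_{t+1}+\eta/|\mA|$.
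\State Set $\mu_{t+1}=(1-\beta_t)\mu_t+\beta_t\Gamma_2(\pi_{t+1},\mu_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Policy Evaluation.}
We keep the original accuracy requirement: for every $t$,
\begin{equation}\label{eq:eval}
\E_{\rho_{\mu_t}}\big\|\widehat Q_t-Q^{\pi_t}_{\mu_t}\big\|_\infty^2\le\varepsilon^2 .
\end{equation}

\paragraph{Policy Improvement.}
Let $\Pi_0$ be the set of policies with $\log\pi(a|s)-\log\pi(a'|s)\le Q_{\max}/\lambda$ for all $s,a,a'$. It contains the uniform policy and every $\pi_\mu$. When $\eta=0$ and $\lambda\alpha_t\le1$, line 4 preserves $\Pi_0$, because up to normalization $\log\pi_{t+1}$ is a convex combination of $\log\pi_t$ and $\widehat Q_t/\lambda$. Every $\pi\in\Pi_0$ satisfies
\[
\pi(a|s)\ge e^{1-B},\qquad B:=1+\log|\mA|+Q_{\max}/\lambda .
\]
Mixing is therefore unnecessary. All our upper bounds use
\begin{equation}\label{eq:alpha}
\pi_0\in\Pi_0,\qquad\eta=0,\qquad\alpha_t\equiv\alpha=\frac{(1-\gamma)^2}{264\,\lambda B^2}.
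\end{equation}

\section{Main Results}

We impose our assumptions on a closed convex set $\mM_0\subseteq\mM$ that contains $\mu_0$ and $\mu^*$ and is mapped into itself by every $\Gamma_2(\pi,\cdot)$. One may always take $\mM_0=\mM$. A smaller set is useful for continuous state spaces, where it can exclude point masses. The first assumption places no restriction on the size of its constants.

\begin{assumption}[Lipschitz continuity]\label{as:lip}
For all $\mu,\mu'\in\mM_0$ and all policies $\pi,\pi'$,
\begin{align}
D(\pi_\mu,\pi_{\mu'})&\le d_1\|\mu-\mu'\|,\label{eq:lip1}\\
\|\Gamma_2(\pi,\mu)-\Gamma_2(\pi',\mu')\|&\le d_2D(\pi,\pi')+d_3\|\mu-\mu'\|,\label{eq:lip2}\\
\|\rho_\mu-\rho_{\mu'}\|_1+\E_{\rho_\mu}\|\pi_\mu-\pi_{\mu'}\|_1&\le L_0\|\mu-\mu'\|.\label{eq:lip3}
\end{align}
\end{assumption}

The vector field $F(\mu)=\Lambda(\mu)-\mu$ is then Lipschitz with constant $L=1+d_1d_2+d_3$. The \emph{best-response flow} $\phi_\tau(\mu)$ is the solution of $\dot\phi_\tau=F(\phi_\tau)$ with $\phi_0=\mu$. It exists and stays in $\mM_0$, by Picard iteration on $\phi_\tau=e^{-\tau}\mu+\int_0^\tau e^{\tau'-\tau}\Lambda(\phi_{\tau'})\,\mathrm d\tau'$.

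\begin{assumption}[Stability]\label{as:stab}
There are $M\ge1$ and $\omega\in(0,1]$ such that $\|\phi_\tau(\mu)-\mu^*\|\le Me^{-\omega\tau}\|\mu-\mu^*\|$ for all $\mu\in\mM_0$ and $\tau\ge0$.
\end{assumption}

Differentiating $\|\phi_\tau-\mu^*\|^2$ shows that this holds with $M=1$ whenever
\begin{equation}\label{eq:oneside}
\ip{\Lambda(\mu)-\mu^*}{\mu-\mu^*}\le(1-\omega)\|\mu-\mu^*\|^2\qquad\text{on }\mM_0 .
\end{equation}
In particular, it holds with $M=1$ and $\omega=1-d_1d_2-d_3$ if this number is positive.

\begin{assumption}[Concentrability of order $q$]\label{as:conc}
For some $q\in(1,\infty)$ and all $\mu\in\mM_0$, we have $\rho^*\ll\rho_\mu$ and $\E_{\rho_\mu}[(\mathrm d\rho^*/\mathrm d\rho_\mu)^q]\le C_q^q$.
\end{assumption}

Our main theorem is proved in Appendix~\ref{app:upper}.

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{as:lip}--\ref{as:conc} and \eqref{eq:eval} hold. Run Algorithm~\ref{alg} with \eqref{eq:alpha} and
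\[
\beta_t=\Big(\frac1{\bar\beta}+\frac{\omega t}{8q}\Big)^{-1},
\]
where $\bar\beta>0$ is the constant in \eqref{eq:const}. Then for every $T\ge1$,
\[
\err(\pi_T,\mu_T)\le\frac{C}{T^{q-1}}+C'\Big(\frac\varepsilon\lambda\Big)^{\min\{1,\,2-2/q\}} .
\]
The constants $C,C'$ depend only on $q,B,\gamma$ and the constants in the assumptions. When $M=1$ and $q$ is fixed, they are polynomially bounded in $B$, $1/(1-\gamma)$, $1/\omega$, $d_1,d_2,d_3,L_0,C_q$. If moreover $q\le2$, then $C'$ is at most a universal constant times $(1+d_1)(1+d_2)C_q/\omega$.
\end{thm}

For comparison, Theorem 1 of \citet{xie2020} takes $\mM_0=\mM$. It assumes \eqref{eq:eval}, \eqref{eq:lip1}, \eqref{eq:lip2}, Assumption~\ref{as:conc} with $q=2$ (absolute continuity is implicit there), and
\begin{equation}\label{eq:xie}
d_1d_2+d_3<1,\qquad\|\rho_\mu-\rho_{\mu'}\|_1\le d_0\|\mu-\mu'\|,\qquad\rho_\mu\le C_\rho\,\rho^* .
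\end{equation}
Their Theorem 2 weakens the last condition to $\E_{\rho_\mu}[(\mathrm d\rho_\mu/\mathrm d\rho^*)^2]\le C_\rho^2$. It replaces $D$ by $W(\pi,\pi')=(\E_{\rho^*}\|\pi-\pi'\|_1^2)^{1/2}$ throughout and gives the bound $\widetilde O(T^{-1/9}+\varepsilon^{1/4})$. Both results improve, as we verify in Appendix~\ref{app:cor}.

\begin{cor}\label{cor:xie}
Use the parameters of Theorem~\ref{thm:main} with $\omega=1-d_1d_2-d_3$.
\begin{enumerate}
\item[(a)] Under the assumptions of Theorem 1 of \citet{xie2020}, the choice $q=2$ gives
\[
\err(\pi_T,\mu_T)=O\big(T^{-1}+\varepsilon/\lambda\big).
\]
\item[(b)] Under the assumptions of their Theorem 2, the choice $q=4/3$ gives
\[
W(\pi_T,\pi^*)+\|\mu_T-\mu^*\|=O\big(T^{-1/3}+\sqrt{\varepsilon/\lambda}\big).
\]
\end{enumerate}
\end{cor}

In setting (a), accuracy $\delta$ thus takes $O(\delta^{-1})$ policy evaluations with error $O(\delta)$. The bound \eqref{eq:old} calls for $\widetilde O(\delta^{-5})$ evaluations with error $O(\delta^2)$.

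\subsection{Guarantees under Stronger Concentrability Assumption}

The rate becomes geometric if $\rho_\mu$ covers the states that the best response visits when it starts from $\rho^*$.

\begin{assumption}\label{as:cover}
For all $\mu\in\mM_0$, we have $(1-\gamma)\sum_{i\ge0}\gamma^i\rho^*P_\mu^i\le C_\infty\rho_\mu$.
\end{assumption}

This follows from the usual mismatch condition $\rho^*\le C_\infty\nu_0$.

\begin{thm}\label{thm:geo}
Suppose that Assumptions~\ref{as:lip}, \ref{as:stab}, \ref{as:cover} and \eqref{eq:eval} hold. There are $\beta^\circ,C,C'>0$ such that Algorithm~\ref{alg} with \eqref{eq:alpha} and any constant $\beta_t\equiv\beta\in(0,\beta^\circ]$ satisfies
\[
\err(\pi_T,\mu_T)\le\frac C\beta\,e^{-\omega\beta T/8}+C'\,\frac\varepsilon\lambda\qquad\text{for all }T\ge0 .
\]
The constants $1/\beta^\circ,C,C'$ depend only on $B$, $1/(1-\gamma)$, $1/\omega$ and the other constants in the assumptions. They are polynomially bounded in these when $M=1$.
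\end{thm}

Stability is exactly the condition needed for this type of convergence.

\begin{cor}\label{cor:iff}
Suppose that Assumptions~\ref{as:lip} and \ref{as:cover} hold. Run Algorithm~\ref{alg} with \eqref{eq:alpha}, exact evaluation, $\pi_0=\pi_{\mu_0}$ and $\beta_t\equiv\beta$. Then Assumption~\ref{as:stab} holds if and only if there are $C,c>0$ such that
\[
\|\mu_t-\mu^*\|\le Ce^{-c\beta t}\|\mu_0-\mu^*\|
\]
for all sufficiently small $\beta$, all $\mu_0\in\mM_0$ and all $t$.
\end{cor}

\paragraph{A Non-contractive Example.}
Consider a congestion game on any $\mS$, with $k\ge0$. Action $a$ draws the next state from a distribution $\nu^a$ with embedding $m_a$, and the reward is $1-\mu(s)$. Let $\nu_0$ be the average of the $\nu^a$, and let $\mM_0$ be the convex hull of the $m_a$. Here $V^*_\mu+\mu$ is constant in $s$, so
\[
\pi_\mu(a|s)\propto e^{-\gamma\ip{m_a}{\mu}/\lambda},\qquad
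\Lambda(\mu)=-\nabla_\mu\,\frac\lambda\gamma\log\sum_ae^{-\gamma\ip{m_a}{\mu}/\lambda}.
\]
An NE exists by Brouwer's theorem. Assumptions~\ref{as:lip} and \ref{as:cover} hold because $\mM_0$ is finite-dimensional, every mixture of the $\nu^a$ is at most $|\mA|\nu_0$, and $\rho^*$ is such a mixture with $\rho^*\ge(1-\gamma)\nu_0$. Since $-\Lambda$ is the gradient of a convex function, \eqref{eq:oneside} holds with $\omega=1$. So Theorem~\ref{thm:geo} applies for every $\lambda>0$. With two actions and $\|m_1\|=\|m_2\|$, however, $\Lambda$ has slope $-\gamma\|m_1-m_2\|^2/(4\lambda)$ at $\mu^*$. If $m_1\ne m_2$ and $\lambda$ is small, it is not a contraction in any norm.

\subsection{Matching Lower Bounds}

We now show that both exponents in Theorem~\ref{thm:main} are optimal.

\begin{defn}
Let $n\ge T$. The parameters of Algorithm~\ref{alg} are \emph{$n$-regular} if $\eta\in[0,1/2]$ and, for all $t<T$,
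\[
\frac1n\le\beta_t\le1,\qquad
\max\Big\{\eta,\ \frac1n,\ \frac1n\Big|\frac1{\beta_t}-\frac1{\beta_{t-1}}\Big|\Big\}\le\lambda\alpha_t\le1,
\]
where $\beta_{-1}=\beta_0$.
\end{defn}

The parameters of Xie et al.\ and those of Theorem~\ref{thm:main} are $O(T)$-regular. With $\eta=0$, so are all constant choices $\lambda\alpha,\beta\in[1/T,1]$, and all power-law schedules that decay no faster than $1/t$. If $\lambda\alpha_t\in(0,1]$ is bounded away from zero, an arbitrary sequence $\beta_t\in[1/T,1]$ is allowed.

\begin{thm}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. For $q>1$, let $\mathcal G_q$ be the class of games with at most four states, two actions, $\lambda=1$, $\gamma=1/2$ and $R_{\max}=\log3$ that satisfy \eqref{eq:lip1}, \eqref{eq:lip2}, \eqref{eq:xie} and Assumption~\ref{as:conc} on $\mM_0=\mM$, with
\[
d_1d_2+d_3\le3/4,\qquad d_0,d_1,d_2,C_\rho,C_q\le C .
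\]
Let $\pi_0$ be uniform.
\begin{enumerate}
\item[(a)] For all $n\ge T\ge1$ and all $n$-regular parameters, there are a game in $\mathcal G_q$ and a point $\mu_0$ such that, with exact evaluation, every convex combination $(\pi,\mu)$ of $(\pi_t,\mu_t)_{t\le T}$ satisfies
\[
D(\pi,\pi^*)\ge c\,n^{-(q-1)}\qquad\text{and}\qquad\|\mu-\mu^*\|\ge c\,n^{-(q-1)} .
\]
\item[(b)] For all $\varepsilon\in(0,1]$ and all parameters, there are a game in $\mathcal G_q$, a point $\mu_0$ and estimates satisfying \eqref{eq:eval} such that $D(\pi_t,\pi^*)\ge c\,\varepsilon^{\min\{1,2-2/q\}}$ for all $t$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}. Games in $\mathcal G_2$ satisfy every assumption of Theorem 1 of \citet{xie2020}, so Corollary~\ref{cor:xie}(a) is sharp in their setting.

Part (a) is a worst-case bound. The game depends on $T$ and on the parameters, and its constant $C_\infty$ is not bounded uniformly, so there is no conflict with Theorem~\ref{thm:geo}. The bound does not cover schedules that freeze the population for long periods, which turn Algorithm~\ref{alg} into a double-loop method.

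\section{Conclusion}

We determined the worst-case rate of single-loop fictitious play with regular step sizes. It is $\Theta(T^{-1}+\varepsilon)$ under the assumptions of Xie et al., and $\Theta(T^{-(q-1)})$ under a $q$-th moment condition with exact evaluation. The rate is geometric when the initial distribution covers the equilibrium. The upper bounds hold for the last iterate and require stability of the best-response flow in place of contraction.

We have not optimized the dependence of the constants on $\lambda$ and $1-\gamma$. It also remains open whether a different single-loop algorithm can beat $1/T$ when $q=2$, and how to choose the step sizes without bounds on the problem constants.

\appendix

\section{Technical Lemmas}

We use Pinsker's inequality $\|p-\pi\|_1^2\le2\KL(p\|\pi)$ and the Hellinger bound $\sum_a(\sqrt p-\sqrt\pi)^2\le\KL(p\|\pi)$.

\begin{lem}\label{lem:elem}
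If $p,\pi\in\Delta(\mA)$ have all entries at least $e^{1-B}$, then
\[
\KL(\pi\|p)\le\tfrac B2\|\pi-p\|_1,\qquad
\KL(\pi\|p)\le4B\,\KL(p\|\pi),\qquad
\ip{\pi}{\log^2(p/\pi)}\le4B^2\KL(p\|\pi).
\]
\end{lem}

\begin{proof}
For $z\ge0$ we have $z\le(1+z)(1-e^{-z})$. Apply this with $z=|\log(p/\pi)|\le B-1$, and then with $z/2$. Entrywise, this gives
\[
\max\{p,\pi\}\,|\log(p/\pi)|\le B|p-\pi|,\qquad
\max\{\sqrt p,\sqrt\pi\}\,|\log(p/\pi)|\le2B|\sqrt p-\sqrt\pi| .
\]
Summing the left inequality over the actions with $\pi>p$ proves the first claim. The right inequality gives
\[
\KL(\pi\|p)\le\sum_a(\pi-p)\log(\pi/p)\le4B\sum_a(\sqrt p-\sqrt\pi)^2,
\]
which proves the second. Squaring the right inequality and summing proves the third.
\end{proof}

\begin{lem}\label{lem:Lj}
For $j\ge1$, the operator $\gamma P_\mu$ has norm at most $\gamma^{1-1/j}$ on $L^j(\rho_\mu)$. For $j>1$, the operator $(I-\gamma P_\mu)^{-1}$ has norm at most $\frac{j}{(j-1)(1-\gamma)}$.
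\end{lem}

\begin{proof}
Since $\rho_\mu=(1-\gamma)\nu_0+\gamma\rho_\mu P_\mu$, Jensen's inequality gives
\[
\E_{\rho_\mu}|\gamma P_\mu f|^j\le\gamma^j\E_{\rho_\mu P_\mu}|f|^j\le\gamma^{j-1}\E_{\rho_\mu}|f|^j .
\]
Now sum the Neumann series and use $1-\gamma^{1-1/j}\ge(1-1/j)(1-\gamma)$.
\end{proof}

\begin{lem}\label{lem:lyap}
Suppose that Assumptions~\ref{as:lip} and \ref{as:stab} hold, and let $N=M^{1+2L/\omega}$. There is an $N$-Lipschitz function $U$ on $\mM_0$ such that $\|\mu-\mu^*\|\le U(\mu)\le M\|\mu-\mu^*\|$ and
\[
U\big(\mu+\beta F(\mu)\big)\le(1-\omega\beta/4)\,U(\mu)\qquad\text{for }0\le\beta\le\omega/(4NML^2).
\]
\end{lem}

\begin{proof}
Let $U(\mu)=\sup_{\tau\ge0}e^{\omega\tau/2}\|\phi_\tau(\mu)-\mu^*\|$. The two-sided bound is immediate. Terms with $\tau>2\log(M)/\omega$ do not exceed the term with $\tau=0$, so they can be dropped. By Gr\"onwall's inequality $\phi_\tau$ is $e^{L\tau}$-Lipschitz, and hence $U$ is $N$-Lipschitz.

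The semigroup property gives $U(\phi_\beta(\mu))\le e^{-\omega\beta/2}U(\mu)$. Since $F(\mu^*)=0$, we have $\|F(\phi_\tau(\mu))\|\le LM\|\mu-\mu^*\|$, and so
\[
\|\phi_\beta(\mu)-\mu-\beta F(\mu)\|\le\int_0^\beta L\|\phi_\tau(\mu)-\mu\|\,\mathrm d\tau\le\tfrac12ML^2\beta^2U(\mu).
\]
It follows that
\[
U(\mu+\beta F(\mu))\le\big(e^{-\omega\beta/2}+\tfrac12NML^2\beta^2\big)U(\mu)\le\big(1-\omega\beta/2+NML^2\beta^2\big)U(\mu).\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:geo}}\label{app:upper}

Enlarging the constants if necessary, we assume $d_1,d_2,L_0\ge1$. Write
\[
\bB=\frac B{1-\gamma},\qquad\ba=\lambda\alpha=\frac1{264\bB^2},\qquad\be=\frac\varepsilon\lambda .
\]
Since $\err\le4$ always, we may assume $\be\le1$. We treat three cases together.
\begin{center}
\begin{tabular}{llll}
Case I:&Assumption~\ref{as:conc} with $q\le2$,&$\theta=1-1/q$,&$A_0=C_q$;\\
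Case II:&Assumption~\ref{as:conc} with $q>2$,&$\theta=1-1/q$,&$A_0=12qC_q\bB/(1-\gamma)$;\\
Case III:&Assumption~\ref{as:cover},&$\theta=1$,&$A_0=12C_\infty\bB/(1-\gamma)$.
\end{tabular}
\end{center}
Set $\varepsilon_*=\be^{\min\{1,2\theta\}}$ and
\begin{equation}\label{eq:const}
\kappa=\frac\omega{16Nd_2},\qquad A_1=\frac{8BL_0L}{\ba},\qquad
\bar\beta=\min\Big\{\frac\omega{4NML^2},\ \frac{\ba\kappa}{8Bd_1L}\Big\}.
\end{equation}
We measure the lag of a policy behind the best response in two ways:
\[
K(\mu,\pi)=\E_{\rho_\mu}\KL(\pi_\mu\|\pi),\qquad
R(\mu,\pi)=\E_{\rho^*}\ip{\pi_\mu}{\log_+(\pi_\mu/\pi)} .
\]
Because $(x-y)_+\le x\log_+(x/y)$, we have
\begin{equation}\label{eq:DR}
D(\pi_\mu,\pi)\le2R(\mu,\pi).
\end{equation}
The quantity $R$ lets us avoid the square root in Pinsker's inequality, which would limit the rate to $1/T$.

\paragraph{Step 1: Convergence of Policy.}
In the next three lemmas, $\mu,\mu'\in\mM_0$ and $\pi\in\Pi_0$. The policy $\pi^+\propto\pi^{1-\ba}e^{\alpha\widehat Q}$ is computed from an estimate $\widehat Q$ of $Q_\mu^\pi$ that takes values in $[0,Q_{\max}]$ and satisfies \eqref{eq:eval} at $\mu$. The proofs are in Sections~\ref{app:step}--\ref{app:drift}.

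\begin{lem}\label{lem:step}
$K(\mu,\pi^+)\le(1-\ba/2)K(\mu,\pi)+3\ba\be^2$.
\end{lem}

\begin{lem}\label{lem:transfer}
In Case I, $D(\pi_\mu,\pi)\le2A_0K(\mu,\pi)^\theta$. In Cases II and III,
\[
R(\mu,\pi^+)\le(1-\ba)R(\mu,\pi)+\ba A_0\big(K(\mu,\pi)^\theta+\be\big).
\]
\end{lem}

\begin{lem}\label{lem:drift}
$K(\mu',\pi)\le K(\mu,\pi)+BL_0\|\mu-\mu'\|$ and $R(\mu',\pi)\le R(\mu,\pi)+Bd_1\|\mu-\mu'\|$.
\end{lem}

\paragraph{Step 2: Convergence of Mean-field Embedding.}
The next lemma closes the feedback loop described in the introduction.

\begin{lem}\label{lem:ind}
Suppose that $\beta_t\in(0,\bar\beta]$ and $\xi_t\ge0$ satisfy, for all $t$,
\begin{gather}
\xi_{t+1}\ge(1-\omega\beta_t/8)\xi_t,\qquad\beta_{t+1}\ge(1-\omega\beta_t/8)\beta_t,\label{eq:S1}\\
A_0(A_1\beta_t\xi_t)^\theta\le\kappa\xi_t/4,\qquad7A_0\varepsilon_*\le\kappa\xi_t/4.\label{eq:S2}
\end{gather}
Consider the inequalities
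\begin{equation}\label{eq:H}
U(\mu_t)\le\xi_t,\qquad K(\mu_t,\pi_t)\le\bar K_t:=A_1\beta_t\xi_t+6\be^2,\qquad R(\mu_t,\pi_t)\le\kappa\xi_t,
\end{equation}
with the last one omitted in Case I. If they hold at $t=0$, then they hold for all $t$, and $\err(\pi_t,\mu_t)\le(2+d_1)\xi_t$.
\end{lem}

\begin{proof}
Assume \eqref{eq:H} at time $t$. Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:Kplus}
K(\mu_t,\pi_{t+1})\le(1-\ba/2)A_1\beta_t\xi_t+6\be^2\le\bar K_t .
\end{equation}
By \eqref{eq:S2} and subadditivity of $x\mapsto x^\theta$,
\[
A_0(\bar K_t^\theta+\be)\le A_0(A_1\beta_t\xi_t)^\theta+7A_0\varepsilon_*\le\kappa\xi_t/2 .
\]
In Cases II and III, Lemma~\ref{lem:transfer} therefore gives
\begin{equation}\label{eq:Rplus}
R(\mu_t,\pi_{t+1})\le(1-\ba/2)\kappa\xi_t .
\end{equation}
Using \eqref{eq:DR} in these cases and Lemma~\ref{lem:transfer} in Case I, we obtain
\[
D(\pi_{\mu_t},\pi_t)\le2\kappa\xi_t,\qquad D(\pi_{\mu_t},\pi_{t+1})\le2\kappa\xi_t .
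\]
The first bound and \eqref{eq:lip1} give $\err(\pi_t,\mu_t)\le(2\kappa+d_1+1)\xi_t\le(2+d_1)\xi_t$. The second bound and \eqref{eq:lip2} give
\[
\|\mu_{t+1}-\mu_t-\beta_tF(\mu_t)\|\le2d_2\kappa\beta_t\xi_t=\frac{\omega\beta_t\xi_t}{8N}.
\]
By Lemma~\ref{lem:lyap}, $U(\mu_{t+1})\le(1-\omega\beta_t/4)\xi_t+\omega\beta_t\xi_t/8\le\xi_{t+1}$.

Since $\|F(\mu_t)\|\le L\xi_t$, we also have $\|\mu_{t+1}-\mu_t\|\le2L\beta_t\xi_t$. Combining Lemma~\ref{lem:drift} with \eqref{eq:Kplus}, \eqref{eq:Rplus} and \eqref{eq:const} yields
\[
K(\mu_{t+1},\pi_{t+1})\le(1-\ba/4)A_1\beta_t\xi_t+6\be^2,\qquad
R(\mu_{t+1},\pi_{t+1})\le(1-\ba/4)\kappa\xi_t,
\]
the latter in Cases II and III. Finally $\omega\beta_t\le\ba$, so $(1-\omega\beta_t/8)^2\ge1-\ba/4$. Thus \eqref{eq:S1} gives \eqref{eq:H} at time $t+1$.
\end{proof}

\paragraph{Step 3: Choice of $\xi_t$.}
We have $U\le2M$, and $K,R\le B$ on $\Pi_0$. So \eqref{eq:H} holds at $t=0$ whenever
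\[
\xi_0\ge\Xi_0:=\max\{2M,\ B/\kappa,\ B/(A_1\beta_0)\}.
\]

For Theorem~\ref{thm:main}, let $t_0=8q/(\omega\bar\beta)$. Then $\beta_t=\bar\beta t_0/(t+t_0)$ and $\omega\beta_t/8=q/(t+t_0)$. Take
\[
\xi_t=\Xi\Big(\frac{t_0}{t+t_0}\Big)^{q-1}+\frac{28A_0\varepsilon_*}\kappa,\qquad
\Xi=\max\big\{\Xi_0,\ (4A_0/\kappa)^q(A_1\bar\beta)^{q-1}\big\}.
\]
Condition \eqref{eq:S1} follows from $(1+x)^{-j}\ge1-jx$, applied with $x=1/(t+t_0)$ and $j\in\{q-1,1\}$. The first condition in \eqref{eq:S2} is equivalent to $\xi_t\ge(4A_0/\kappa)^q(A_1\beta_t)^{q-1}$, which holds by the choice of $\Xi$. The second is immediate. Lemma~\ref{lem:ind} proves the theorem with
\[
C=(2+d_1)\,\Xi\,t_0^{q-1},\qquad C'=28(2+d_1)A_0/\kappa .
\]
When $M=1$ we have $N=1$, and the claims about the constants follow.

For Theorem~\ref{thm:geo}, take
\[
\beta^\circ=\min\Big\{\bar\beta,\frac\kappa{4A_0A_1}\Big\},\qquad
\xi_t=\Xi_0(1-\omega\beta/8)^t+\frac{28A_0\be}\kappa .
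\]
Since $\theta=1$, conditions \eqref{eq:S1} and \eqref{eq:S2} hold. Moreover $\beta\Xi_0\le\max\{2M,B/\kappa,B/A_1\}$. Lemma~\ref{lem:ind} completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}

Write $p=\pi_\mu$, $\rho=\rho_\mu$, $\kl=\KL(p\|\pi)$ and $K=\E_\rho\kl$. All $L^j$ norms are taken under $\rho$. Define
\[
u=\frac{V^*_\mu-V^\pi_\mu}\lambda,\qquad
Y=\frac{Q^*_\mu-Q^\pi_\mu}\lambda,\qquad
E=\frac{\widehat Q-Q^\pi_\mu}\lambda,\qquad
g=\KL(\pi\|p)+\ip{\pi-p}{Y}.
\]
Then $u\ge0$, $Y(s,a)=\gamma\E[u(s')\mid s,a]\in[0,B]$ and $\E_\rho\|E\|_\infty^2\le\be^2$. We first show that $K$ controls these value gaps, with no mismatch coefficient.

\begin{lem}\label{lem:gap}
We have $u=g+\gamma P_\mu u$ and $\E_\rho g\ge0$. Moreover,
\[
\E_\rho\ip{\pi}{Y^2}\le18\bB^2K,\qquad\|g\|_{L^j}\le12\bB K^{1/j}\quad\text{for all }j\ge1 .
\]
\end{lem}

\begin{proof}
Substituting \eqref{eq:soft} into $V^\pi_\mu=\ip{\pi}{Q^\pi_\mu-\lambda\log\pi}$ gives
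\begin{equation}\label{eq:u}
u=\KL(\pi\|p)+\ip{\pi}{Y}.
\end{equation}
As $\ip pY=\gamma P_\mu u$, this is $u=g+\gamma P_\mu u$. Integrating against $\rho$ gives $\E_\rho g=(1-\gamma)\E_{\nu_0}u\ge0$.

Lemma~\ref{lem:elem} and $0\le Y\le B$ give $|g|\le B\|\pi-p\|_1$. Thus $|g|\le2B$, and $\|g\|_{L^2}^2\le2B^2K$ by Pinsker's inequality. Lemma~\ref{lem:Lj} now gives $\|u\|_{L^2}^2\le8\bB^2K$. By Jensen's inequality and $\gamma\rho P_\mu\le\rho$,
\[
\E_\rho\ip p{Y^2}\le\gamma^2\E_{\rho P_\mu}u^2\le8\bB^2K .
\]
Since $\pi\le2p+2(\sqrt\pi-\sqrt p)^2$, we get $\E_\rho\ip\pi{Y^2}\le16\bB^2K+2B^2K\le18\bB^2K$.

Next, write $\pi-p=(\sqrt\pi-\sqrt p)(\sqrt\pi+\sqrt p)$. The Cauchy--Schwarz inequality gives
\[
\E_\rho|\ip{\pi-p}Y|\le\sqrt K\Big(\sqrt{\E_\rho\ip\pi{Y^2}}+\sqrt{\E_\rho\ip p{Y^2}}\Big)\le8\bB K .
\]
With the second claim of Lemma~\ref{lem:elem}, this shows $\|g\|_{L^1}\le12\bB K$. Interpolating with $|g|\le2B\le12\bB$ finishes the proof.
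\end{proof}

By \eqref{eq:soft}, $\pi^+\propto\pi e^{\ba G}$, where
\[
G=\log(p/\pi)-Y+E=\widehat Q/\lambda-\log\pi-V^*_\mu/\lambda .
\]
At each state, the values of $G$ lie in an interval of length $2B\le1/\ba$. Since $e^z\le1+z+z^2$ for $z\le1$, we have $\log\ip\pi{e^{\ba G}}\le\ba\ip\pi G+\ba^2\operatorname{Var}_\pi(G)$. Therefore
\begin{equation}\label{eq:md}
\KL(p\|\pi^+)=\kl-\ba\ip pG+\log\ip\pi{e^{\ba G}}\le\kl-\ba\ip{p-\pi}G+\ba^2\ip\pi{G^2}.
\end{equation}
For the linear term, Pinsker's inequality gives
\[
\ip{p-\pi}G=\kl+g+\ip{p-\pi}E\ge\kl+g-\sqrt{2\,\kl}\,\|E\|_\infty\ge\tfrac34\kl+g-2\|E\|_\infty^2 .
\]
For the quadratic term, Lemmas~\ref{lem:elem} and \ref{lem:gap} give
\[
\E_\rho\ip\pi{G^2}\le3\big(4B^2K+18\bB^2K+\be^2\big)\le66\bB^2K+3\be^2 .
\]
Integrating \eqref{eq:md} and using $\E_\rho g\ge0$, we conclude that
\[
K(\mu,\pi^+)\le\big(1-\tfrac34\ba+66\bB^2\ba^2\big)K+(2\ba+3\ba^2)\be^2\le(1-\ba/2)K+3\ba\be^2 .
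\]
This proves Lemma~\ref{lem:step}.\qed

\subsection{Proof of Lemma \ref{lem:transfer}}

We keep the notation of Section~\ref{app:step}. In Cases I and II, let $j=1/\theta=q/(q-1)$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E_{\rho^*}|f|\le C_q\|f\|_{L^j}.
\end{equation}
In Case I we have $j\ge2$, so $\|p-\pi\|_1^j\le2^{j-2}\cdot2\,\kl\le2^j\kl$. The claim follows from \eqref{eq:holder}.

For the other cases, write $\pi^+=\pi^{1-\ba}p^{\ba}e^{\ba(E-Y)}/Z$. Since $Y\ge0$ and $\sum_a\pi^{1-\ba}p^{\ba}\le1$, the normalizer satisfies $\log Z\le\ba\|E\|_\infty$. Hence
\[
\log(p/\pi^+)\le(1-\ba)\log(p/\pi)+\ba Y+2\ba\|E\|_\infty .
\]
Take positive parts and average over $p$ and $\rho^*$. This gives
\[
R(\mu,\pi^+)\le(1-\ba)R(\mu,\pi)+\ba\,\E_{\rho^*}[\gamma P_\mu u]+2\ba\,\E_{\rho^*}\|E\|_\infty .
\]
In Case II we have $1<j<2$. By \eqref{eq:holder} and Lemmas~\ref{lem:Lj} and \ref{lem:gap},
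\[
\E_{\rho^*}[\gamma P_\mu u]\le C_q\|u\|_{L^j}\le\frac{qC_q}{1-\gamma}\|g\|_{L^j}\le A_0K^\theta,\qquad
2\E_{\rho^*}\|E\|_\infty\le2C_q\be\le A_0\be .
\]
In Case III, Assumption~\ref{as:cover} and Lemma~\ref{lem:gap} give
\[
\E_{\rho^*}[\gamma P_\mu u]\le\sum_{i\ge1}\gamma^i\E_{\rho^*P_\mu^i}|g|\le\frac{C_\infty}{1-\gamma}\|g\|_{L^1}\le A_0K .
\]
The same assumption gives $\rho^*\le C_\infty\rho/(1-\gamma)$, so again $2\E_{\rho^*}\|E\|_\infty\le A_0\be$.\qed

\subsection{Proof of Lemma \ref{lem:drift}}\label{app:drift}

For $y\in[e^{1-B},1]$, the maps $x\mapsto x\log(x/y)$ and $x\mapsto x\log_+(x/y)$ are $B$-Lipschitz on $[e^{1-B},1]$. The bound on $R$ follows from this and \eqref{eq:lip1}. Since $0\le\KL(\pi_{\mu'}\|\pi)\le B$, we also have
\[
K(\mu',\pi)-K(\mu,\pi)\le B\|\rho_{\mu'}-\rho_\mu\|_1+B\,\E_{\rho_\mu}\|\pi_{\mu'}-\pi_\mu\|_1 .
\]
Now apply \eqref{eq:lip3}.\qed

\section{Proofs of Corollaries \ref{cor:xie} and \ref{cor:iff}}\label{app:cor}

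\begin{proof}[Proof of Corollary~\ref{cor:xie}]
In both parts $\Lambda$ is $(d_1d_2+d_3)$-Lipschitz, so \eqref{eq:oneside} holds and $M=1$.

(a) By \eqref{eq:xie} and \eqref{eq:lip1}, condition \eqref{eq:lip3} holds with $L_0=d_0+C_\rho d_1$. Apply Theorem~\ref{thm:main} with $q=2$.

(b) We have $\E_{\rho^*}[(\mathrm d\rho_\mu/\mathrm d\rho^*)^2]=\E_{\rho_\mu}[\mathrm d\rho_\mu/\mathrm d\rho^*]\le C_\rho$. By the Cauchy--Schwarz inequality, \eqref{eq:lip3} holds with $L_0=d_0+\sqrt{C_\rho}\,d_1$. Similarly,
\[
W(\pi_\mu,\pi)^2\le C_2\big(\E_{\rho_\mu}\|\pi_\mu-\pi\|_1^4\big)^{1/2}\le C_2\sqrt{8K(\mu,\pi)} .
\]
So the Case I bound of Lemma~\ref{lem:transfer} holds for $W$, with $\theta=1/4$ and $A_0=\sqrt{C_2}$. Besides that bound, Case I of Appendix~\ref{app:upper} uses $D$ only through \eqref{eq:lip1}, \eqref{eq:lip2}, the triangle inequality and $D\le2$. All of these hold for $W$. The argument therefore applies with $q=1/(1-\theta)=4/3$.
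\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Here $K(\mu_0,\pi_0)=R(\mu_0,\pi_0)=0$. If Assumption~\ref{as:stab} holds, apply Lemma~\ref{lem:ind} with $\beta\le\beta^\circ$ and $\xi_t=M\|\mu_0-\mu^*\|(1-\omega\beta/8)^t$.

For the converse, note that Lemmas~\ref{lem:step} and \ref{lem:drift} do not use stability. Since $\|\mu_{t+1}-\mu_t\|\le2\beta$, they give
\[
K(\mu_t,\pi_{t+1})\le K(\mu_t,\pi_t)\le4BL_0\beta/\ba\qquad\text{for all }t .
\]
By Pinsker's inequality and $\rho^*\le C_\infty\rho_{\mu_t}/(1-\gamma)$, we get $D(\pi_{\mu_t},\pi_{t+1})=O(\sqrt\beta)$. Thus $\mu_{t+1}=\mu_t+\beta F(\mu_t)+O(\beta^{3/2})$ uniformly in $t$. The points $\phi_{\beta t}(\mu_0)$ satisfy the same recursion with error $O(\beta^2)$. By the discrete Gr\"onwall inequality, $\mu_{\lfloor\tau/\beta\rfloor}\to\phi_\tau(\mu_0)$ as $\beta\to0$, for each fixed $\tau$. Passing to the limit in the assumed bound gives $\|\phi_\tau(\mu_0)-\mu^*\|\le Ce^{-c\tau}\|\mu_0-\mu^*\|$.
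\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The hard game has a rarely visited state $\mathsf c'$ whose optimal policy changes at every iteration. The algorithm keeps lagging there, so it undervalues the action that leads to $\mathsf c'$ from another state $\mathsf b$. At equilibrium $\mathsf b$ is visited much more often than along the trajectory, and the error at $\mathsf b$ keeps the population away from $\mu^*$.

Let $n\ge1$. Fix $\sigma=10^{-5}$ and a small universal constant $\kappa_0\le1/5$, chosen in Step 2. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal and independent of $\kappa_0$. Put
\[
\delta=\frac{n^{1-q}}8,\qquad m=\frac{\kappa_0\delta}n,\qquad\zeta=\kappa_0m,\qquad v=\frac{\sigma\delta}{16n},\qquad
p^*=\frac12+10\sigma,\qquad\bar y=\frac\delta{16}\Big(\frac12+\sigma\Big).
\]

\paragraph{Step 1: The Game.}
The states are $\mathsf o,\mathsf b,\mathsf c,\mathsf c'$, the actions are $0,1$, and $\nu_0=(1-3m,m,m,m)$. The kernel is the inner product of the feature vectors
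\[
\tfrac12(1,0,0,0),\qquad\tfrac12(1,1,0,0),\qquad\tfrac12(1,1,1,0),\qquad\tfrac12(1,1,1,\zeta).
\]
They are linearly independent and have norm at most one, so the kernel is universal and $k(s,s)\le1$. We identify $\mu$ with $\frac12(1,x,y,\zeta z)$, where
\[
x=\mL\{\mathsf b,\mathsf c,\mathsf c'\},\qquad y=\mL\{\mathsf c,\mathsf c'\},\qquad z=\mL\{\mathsf c'\}.
\]
Define three functions of $(x,y)$:
\[
w=\max\Big\{m,\ \frac{(\delta-x)_+}{1-x},\ \min\Big\{\frac\delta2,\frac{y-\bar y}\sigma\Big\}\Big\},\qquad
\ell=\frac{\delta-(1-x)w}x,\qquad
h=\frac{(\delta/2-|x-\delta|)_+}{8\max\{x-y,\delta/2\}} .
\]
The middle term of $w$ is read as zero for $x\ge\delta$. Note that $m\le w\le\delta$.

For $x\le\delta/2$ the middle term is the largest, so $\ell=1$; we also use this value at $x=0$. For $x\ge\delta/2$ we have $\delta-x\le(1-x)w\le\delta/2$, so $\delta/(2x)\le\ell\le1$. Further, $h\le1/8$, and $h>0$ only if $\delta/2<x<3\delta/2$, where $\ell\ge1/3$. Hence $0\le h\le\ell\le1$, and the following table defines transition probabilities.
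\[
\begin{array}{l|cccc}
&\mathsf o&\mathsf b&\mathsf c&\mathsf c'\\\hline
\mathsf o,\text{ either action}&1-w&w&0&0\\
\mathsf c\text{ or }\mathsf c',\text{ either action}&1-\ell&\ell&0&0\\
\mathsf b,\text{ action }0&1-\ell&\ell&0&0\\
\mathsf b,\text{ action }1&1-\ell&\ell-h&h(1-m/w)&hm/w
\end{array}
\]
As functions of $(x,y)$, $w$ is $O(1)$-Lipschitz, $\ell$ and $h$ are $O(1/\delta)$-Lipschitz, and $m/w$ is $O(1/m)$-Lipschitz.

Let $\psi:[0,1]\to[1/4,3/4]$ be any $1/(2v)$-Lipschitz function. Set
\[
\pi_\mu(1|\mathsf o)=\pi_\mu(1|\mathsf c)=\tfrac12,\qquad\pi_\mu(1|\mathsf b)=p^*,\qquad\pi_\mu(1|\mathsf c')=\psi(y),
\]
and let $r(s,a,\mu)=\log(4\pi_\mu(a|s))\in[0,\log3]$. The constant $V=2\log4$ solves the regularized Bellman equation $V=\log\sum_ae^{r+V/2}$. So $\pi_\mu$ is indeed the optimal policy of $\mathrm{MDP}_\mu$.

\paragraph{Step 2: The Game Belongs to $\mathcal G_q$.}
The coordinates of $\Gamma_2(\pi,\mu)$ are
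\begin{equation}\label{eq:G2}
x^+=\delta,\qquad y^+=\pi(1|\mathsf b)f,\qquad z^+=\frac mw\,y^+,
\end{equation}
where
\[
f=(x-y)h=\tfrac18\big(\delta/2-|x-\delta|\big)_+\min\{1,2(x-y)/\delta\}\le\delta/16 .
\]
If $x=\delta$ and $y\le\delta/2$, then $f=\delta/16$ and $h\ge1/16$. The unique NE therefore has $x^*=\delta$ and $y^*=\delta p^*/16=\bar y+9\sigma\delta/16$. At this point $w=\delta/2$.

\emph{Visitation distributions.} Let $\tilde\rho_\mu$ be the visitation distribution of $\pi_\mu$ started from $\mathsf o$. Its mass $X$ on $\{\mathsf b,\mathsf c,\mathsf c'\}$ solves $2X=(1-X)w+X\ell$, and its mass on $\{\mathsf c,\mathsf c'\}$ is $p^*h\tilde\rho_\mu(\mathsf b)/2$. Thus
\[
\big(\tilde\rho_\mu(\mathsf b),\tilde\rho_\mu(\mathsf c),\tilde\rho_\mu(\mathsf c')\big)
=\frac{\big(2w,\ (w-m)p^*h,\ mp^*h\big)}{(2+p^*h)(2+w-\ell)} .
\]
The denominator lies in $[2,5]$. Each entry is the product of an $O(1)$-Lipschitz factor bounded by $\delta$ and a bounded $O(1/\delta)$-Lipschitz factor. Hence $\tilde\rho_\mu$ is $O(1)$-Lipschitz.

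The visitation distributions from the other three states are $O(1/m)$-Lipschitz, because $P_\mu$ is and $\gamma=1/2$. Each of them has weight $m$ in $\rho_\mu$. It follows that $d_0=O(1)$.

\emph{Concentrability.} Entrywise, $\nu_0/2\le\rho_\mu\le\tilde\rho_\mu+3m$. So for every $\mu$,
\begin{equation}\label{eq:rho}
\rho_\mu(\mathsf o)\ge\tfrac14,\qquad
\tfrac m2\le\rho_\mu(\mathsf b),\,\rho_\mu(\mathsf c)\le4w\le4\delta,\qquad
\tfrac m2\le\rho_\mu(\mathsf c')\le4m .
\end{equation}
Also $\rho^*\ge(1-3m)\tilde\rho_{\mu^*}$, so $\rho^*(\mathsf b)$ and $\rho^*(\mathsf c)$ are $\Omega(\delta)$. This gives $C_\rho=O(1)$. The ratio $\rho^*/\rho_\mu$ is at most $8$ at $\mathsf o,\mathsf c'$ and at most $8\delta/m=8n/\kappa_0$ at $\mathsf b,\mathsf c$. Therefore
\[
\sum_s\rho^*(s)\Big(\frac{\rho^*(s)}{\rho_\mu(s)}\Big)^{q-1}
\le8^{q-1}+8\delta\Big(\frac{8n}{\kappa_0}\Big)^{q-1}
=8^{q-1}+\Big(\frac8{\kappa_0}\Big)^{q-1},
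\]
and we may take $C_q=16/\kappa_0$.

\emph{Contraction.} By \eqref{eq:G2},
\[
\|\Gamma_2(\pi,\mu)-\Gamma_2(\pi',\mu)\|\le\frac\delta{16}\,|\pi(1|\mathsf b)-\pi'(1|\mathsf b)| .
\]
Since $\rho^*(\mathsf b)=\Omega(\delta)$, this gives $d_2=O(1)$. The partial derivatives of $f$ in $x$ and $y$ are at most $2/8$ and $1/8$ in absolute value, and $\zeta fm/w$ is $O(\kappa_0)$-Lipschitz. So $d_3\le\sqrt5/8+O(\kappa_0)$. Finally,
\[
D(\pi_\mu,\pi_{\mu'})=2\rho^*(\mathsf c')\,|\psi(y)-\psi(y')|\le\frac{4m}v|y-y'|=\frac{64\kappa_0}\sigma|y-y'|,
\]
so $d_1=O(\kappa_0)$. We fix $\kappa_0$ small enough that $d_1d_2+d_3\le3/4$. The game then lies in $\mathcal G_q$ for every admissible $\psi$.

\paragraph{Step 3: Proof of Part (a).}
Define $p_0=1/2$ and
\[
p_{t+1}=\frac12-\frac\sigma n\Big(t+\frac1{\beta_t}-\frac1{\beta_0}\Big),\qquad
y_t=\frac\delta{16}\Big(\frac12+\frac\sigma{n\beta_0}\Big)-tv .
\]
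Then $\delta p_{t+1}/16=y_t-v/\beta_t$, which is equivalent to
\begin{equation}\label{eq:y}
y_{t+1}=(1-\beta_t)y_t+\beta_t\,\delta p_{t+1}/16 .
\end{equation}
By $n$-regularity, up to time $T$ we have
\begin{equation}\label{eq:range}
0<y_t\le\bar y,\qquad\tfrac12-2\sigma\le p_t\le\tfrac12+\sigma,\qquad|p_{t+1}-p_t|\le2\sigma\alpha_t .
\end{equation}
Start from $(x,y,z)=(\delta,y_0,y_0)$. We choose the values $\psi(y_0),\dots,\psi(y_{T-1})$ in $[1/4,3/4]$ one at a time, so that for all $t\le T$,
\begin{equation}\label{eq:traj}
\mu_t\text{ has }(x,y)=(\delta,y_t),\qquad\pi_t(1|\mathsf b)=p_t,\qquad\pi_t(1|\mathsf c')\in[\tfrac14,\tfrac34].
\end{equation}
Iteration $t$ uses $\psi$ only at $y_t$, so later choices do not affect earlier iterates. The points $y_t$ are spaced $v$ apart. Linear interpolation, extended by constants, therefore gives an admissible $\psi$ whatever values we choose.

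Suppose that \eqref{eq:traj} holds at time $t<T$, and write $Q_t=Q^{\pi_t}_{\mu_t}$. Let $\logit p=\log\frac p{1-p}$ and $\widehat p=\frac12+(p_{t+1}-\frac12)/(1-\eta)$. Line 4 of Algorithm~\ref{alg} produces $\pi_{t+1}(1|\mathsf b)=p_{t+1}$ exactly when
\begin{equation}\label{eq:target}
Q_t(\mathsf b,1)-Q_t(\mathsf b,0)=Z_t:=\logit p_t+\frac{\logit\widehat p-\logit p_t}{\alpha_t}.
\end{equation}
By \eqref{eq:range}, $|\widehat p-p_t|\le2\sigma\alpha_t+4\sigma\eta\le6\sigma\alpha_t$. The derivative of $\logit$ lies in $[4,5]$ on $[0.4,0.6]$. Hence $|Z_t|\le40\sigma$ and $40\sigma\le\logit p^*\le50\sigma$.

Let $u=V^*_{\mu_t}-V^{\pi_t}_{\mu_t}$ and $J=\KL(\pi_t\|\pi_{\mu_t})$. At $\mu_t$ we have $w=m$ and $h\ge1/16$. So at $\mathsf b$, action $1$ differs from action $0$ only by moving probability $h$ from $\mathsf b$ to $\mathsf c'$. Identity \eqref{eq:u} gives
\[
u(\mathsf c')-u(\mathsf b)=J(\mathsf c')-J(\mathsf b)-\tfrac12p_th\big(u(\mathsf c')-u(\mathsf b)\big).
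\]
Consequently
\[
Q_t(\mathsf b,1)-Q_t(\mathsf b,0)=\logit p^*-\frac h2\big(u(\mathsf c')-u(\mathsf b)\big)
=\logit p^*-\frac{h\,\big(J(\mathsf c')-J(\mathsf b)\big)}{2+p_th}.
\]
Thus \eqref{eq:target} is equivalent to
\begin{equation}\label{eq:J}
J(\mathsf c')=J(\mathsf b)+(2/h+p_t)(\logit p^*-Z_t).
\end{equation}
The right side does not depend on $\psi(y_t)$ and is nonnegative. Bounding KL divergence by $\chi^2$ divergence gives $J(\mathsf b)\le5(12\sigma)^2$. So the right side is at most $5(12\sigma)^2+33\cdot90\sigma<1/8$.

The left side is continuous in $\psi(y_t)\in[1/4,3/4]$. It vanishes at $\psi(y_t)=\pi_t(1|\mathsf c')$. At the endpoint farther from this value, it is at least $1/8$ by Pinsker's inequality. We can therefore choose $\psi(y_t)$ so that \eqref{eq:J} holds.

With this choice $\pi_{t+1}(1|\mathsf b)=p_{t+1}$. By \eqref{eq:G2} and \eqref{eq:y}, $\mu_{t+1}$ has $(x,y)=(\delta,y_{t+1})$. Transitions from $\mathsf c'$ do not depend on the action, so $Q_t(\mathsf c',1)-Q_t(\mathsf c',0)=\logit\psi(y_t)$. Averaging logits and mixing with $1/2$ both preserve $[1/4,3/4]$. This proves \eqref{eq:traj} at time $t+1$.

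By \eqref{eq:range} and \eqref{eq:traj}, every convex combination $(\pi,\mu)$ of the iterates has $y\le\bar y$ and $\pi(1|\mathsf b)\le p^*-9\sigma$. Hence
\[
\|\mu-\mu^*\|\ge\tfrac12(y^*-\bar y)=\Omega(\delta),\qquad D(\pi,\pi^*)\ge18\sigma\rho^*(\mathsf b)=\Omega(\delta).
\]
Since $\delta=n^{1-q}/8$, part (a) follows.

\paragraph{Step 4: Proof of Part (b).}
For $q\ge2$, take a game with one state and rewards $r(0)=0$, $r(1)=\varepsilon$. Report the true value of action $0$ for both actions. The error is $\varepsilon$, the policy stays uniform, and $D(\pi_t,\pi^*)=\tanh(\varepsilon/2)=\Omega(\varepsilon)$.

For $q<2$, take the game of Step 1 with $n=\varepsilon^{-2/q}$ and $\psi\equiv1/2$. Start from $x=\delta$ and $y=z=\delta/32$. Report $\widehat Q_t(\mathsf b,\cdot)=0$, and report the true values at the other states. Then $\pi_t(1|\mathsf b)=1/2$ and $\mu_t=\mu_0$ for all $t$, and $w=m$ at $\mu_0$. Since $Q_{\max}=\log18<3$, the bounds \eqref{eq:rho} show that the left side of \eqref{eq:eval} is at most
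\[
4mQ_{\max}^2\le\tfrac92\kappa_0n^{-q}\le\varepsilon^2 .
\]
On the other hand, $D(\pi_t,\pi^*)\ge20\sigma\rho^*(\mathsf b)=\Omega(\delta)=\Omega(\varepsilon^{2-2/q})$. This completes the proof of Theorem~\ref{thm:lower}.\qed

\end{document}
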